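# PushPush is W[1]-hard in the Number of Pushes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the pushing-blocks puzzle PushPush remains intractable when only a few pushes are needed. On 2D boards of width-1 corridors, with every block movable, it is W[1]-hard with parameter $k$ to distinguish puzzles solvable with $k$ pushes from puzzles that cannot be solved at all. Under the Exponential Time Hypothesis, time $f(k)N^{o(k/\log k)}$ does not suffice on boards of $N$ cells. Exhaustive search is therefore optimal up to a logarithmic factor in the exponent. Sliding is responsible: if a pushed block advances only one cell, solvability with $k$ pushes is fixed-parameter tractable in 2D. In 3D, with fixed blocks permitted, that version is W[1]-hard too.

## 1. Introduction

In a pushing-blocks puzzle, a robot tries to reach a goal cell by shoving unit blocks out of its way. O'Rourke and the Smith Problem Solving Group [OS99] introduced the study of *PushPush*, in which a shoved block slides until it hits something, and proved it NP-hard in 3D. Demaine, Demaine and O'Rourke brought this result down to 2D [DDO00a]. They then extended it to *Push-1*, in which a shoved block advances a single cell [DDO00b]. Both puzzles are now known to be PSPACE-complete in 2D: PushPush by [DHH04], and Push-1 by [DL25] and [MIT25].

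By the classical measure, then, the two features that set the puzzle of [OS99] apart, sliding and the third dimension, make no difference. But the reductions above produce puzzles whose solutions need many pushes. They say nothing about a large board on which a few well-chosen pushes suffice.

Here we take the number $k$ of pushes as a parameter, with walking free. Trying every sequence of pushes takes time $N^{O(k)}$ on a board of $N$ cells. We show that for PushPush this is nearly optimal under the Exponential Time Hypothesis (ETH), even in 2D corridors with all blocks movable. The bound holds even if the puzzle is promised to have either a $k$-push solution or no solution. We also show that either feature of [OS99] alone makes the problem W[1]-hard, allowing fixed blocks in the case of 3D Push-1. With neither feature it is fixed-parameter tractable (FPT).

We know of no earlier parameterized results on counting pushes in these puzzles. Among related problems, generalized Rush Hour is FPT in the number of moves [FHN+03], and Ricochet Robots is W[SAT]-hard in the number of robots [HK17].

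The obstacle to a 2D proof in [OS99] was building a crossover through which the robot cannot leak. We do not build one. Our wires meet at open crossings, where the robot may turn as it likes. All the information is carried by sliding blocks, which cannot turn there. Our Lock is the clause component of [OS99] with a single key. Our Door is a pared-down form of the Locking Door Unit of [DDO00a], and our Gate plays a role like that of their Double Lock Unit.

## 2. Problem Classification

A *board* is a box of $N$ cells, each empty or holding a movable or a fixed block. The exterior counts as fixed. The robot starts at an empty cell $s$ and must reach a cell $t$. It may step to an adjacent empty cell. It may also step into a cell holding a movable block, provided the next cell in that direction is empty. Such a step is a *push*.

The versions we compare differ in three respects:

1. **Sliding.** A pushed block advances one cell (*min*, Push-1), or until the next cell is nonempty (*max*, PushPush).
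2. **Dimension.** The board is 2D or 3D. A 2D board is also a 3D board one cell thick.
3. **Fixed blocks.** They are permitted, or all blocks are movable.

Our reductions are from *Partitioned Subgraph Isomorphism*. The input is a pattern graph $H$ with vertices $1,\dots,h$ and $m$ edges, and a graph $G$ whose $n$ vertices are partitioned into classes $V_1,\dots,V_h$. A *copy* of $H$ is a choice of $v_i\in V_i$ such that $v_iv_j$ is an edge of $G$ for every edge $ij$ of $H$. We use two known facts about deciding whether a copy exists.

- It is W[1]-hard with parameter $m$, already when $H$ is complete [FHRV09].
- Under ETH, it cannot be done in time $f(H)\,n^{o(m/\log m)}$ for any function $f$ [Mar10].

Let $E_{ij}$ be the set of edges of $G$ between $V_i$ and $V_j$, and let $d_i$ be the degree of $i$ in $H$. A pattern vertex of degree one can be deleted, after discarding the vertices of its neighbor's class that have no partner in its class. Isolated pattern vertices are trivial. So we assume that every $d_i\ge2$, which gives $h\le m$, and that $E_{ij}$ is nonempty for each edge $ij$ of $H$.

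## 3. Elementary Gadgets

Sections 3–6 concern 2D PushPush. We draw corridors on a coarse grid whose unit is $2m+4$ cells, and all coordinates refer to this grid. One unit of corridor thus has $2m+3$ interior cells. The only corridors not made of whole units are *pits*, which are straight dead ends of between $1$ and $m-1$ cells.

Every cell outside the corridors, out to a margin of two cells, holds a movable block. Each of these blocks lies in a $2\times2$ square of such blocks, so none of them ever moves [OS99]. We call them walls, and reserve the word "block" for the others.

A *line* is a maximal straight corridor. Two lines can meet in three ways:

- at a *corner*, where both end;
- at a *tee*, where the *stem* ends and the *bar* continues;
- at a *crossing*, where both continue.

**Lemma 1.** *A block on a corner or dead end never moves. A block can change lines only by passing from the stem of a tee to its bar, or by first coming to rest on a crossing.*

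**Proof.** To be pushed along a line, a block needs a cell of that line on each side of it. $\square$

### 3.1 Crossings and Pits

An *arm* of a crossing is the run of interior cells in one of its four incident units, or a pit attached to it.

**Lemma 2.** *Suppose a crossing and its arms are initially empty. When a block first comes to rest on the crossing, some arm is completely filled with blocks that can never move again.*

**Proof.** Call the crossing $c_0$. The first block to rest there is stopped by a block on $c_1$, the first cell of some arm $c_1,\dots,c_r$. Let $\tau_j$ be the first time a block rests on $c_j$, so that $\tau_1<\tau_0$.

Suppose $1\le j<r$ and $\tau_j<\tau_{j-1}$. The block arriving on $c_j$ at time $\tau_j$ is not stopped by $c_{j-1}$, which is empty. So it is stopped by a block on $c_{j+1}$, and $\tau_{j+1}<\tau_j$. Two adjacent blocks in an arm can never move again. By induction, every cell of the arm is permanently occupied by time $\tau_0$. (If $r=1$, the arm is a dead end and Lemma 1 applies.) $\square$

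### 3.2 Lock Gadget

The Lock is the right half of Fig. 1. It consists of the following parts.

- A column runs from the corner $(2,0)$ to the corner $(2,5)$. The *slider entrance* reaches $(2,0)$ from the west, and the *exit* leaves $(2,5)$ to the east.
- The *slider* $D$ is a block on $(2,1)$.
- A *key wire* along row 3 ends on the column at $(2,3)$. It holds the *key* $C$ on $(1,3)$.
- A detour runs through $(2,2),(3,2),(3,4),(2,4)$.

```
 5   in ------+       +------ out
              |       |
 4        +---+       +---+
          |   |       |   |
 3        |   A---C---+   |
          |   |       |   |
 2        |   |       +---+
          |   |       |
 1        +---+       D
              |       |
 0            +-------+

     -2  -1   0   1   2   3   4
```
*Figure 1: The Door. Letters mark blocks. The part east of column 0 is a Lock.*

**Lemma 3.** *Suppose no other block enters a Lock. If the robot's first visit to the exit is from inside, then the first move of $C$ was east, and the first move of $D$ came later and was north. Conversely, these two pushes open a path between the slider entrance and the exit.*

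**Proof.** Until $D$ moves, the robot cannot get onto the column north of $D$. It would have to use the key wire, but from there $C$ can only be pushed east to $(2,3)$, where it bars the way. So the first move of $D$ is north.

If $C$ is not yet on $(2,3)$, then $D$ slides to the corner $(2,5)$ and seals the exit. If $C$ is there, then $D$ stops just short of it, and the detour leads around both. $\square$

### 3.3 Door Gadget

A *Latch* is a Lock together with column 0 of Fig. 1. This column rises from a corner at $(0,0)$, which is joined to the slider entrance, and it ends at another corner above row 3. It holds a block $A$ on $(0,3)$, where the key wire begins. Other corridors may join the column from the west as stems, though not at $(0,3)$. Stems south of $A$ must carry no blocks.

**Lemma 4.** *If the robot's first visit to the exit of a Latch is from inside, then the first move of $A$ was north, and it preceded the first moves of $C$ and $D$.*

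**Proof.** By Lemma 1, no outside block enters the Lock. By Lemma 3, the robot pushes $C$ east before $D$ moves. To get behind $C$ it must pass $(0,3)$, so $A$ moves earlier still.

If $A$ first moved south, it would stick in the corner $(0,0)$ with the robot north of it. The robot could then never get behind $D$. $\square$

The *Door* is the Latch of Fig. 1. Its column 0 ends at the corner $(0,5)$, which is joined to the entrance $(-2,5)$. A loop runs through $(0,4),(-1,4),(-1,1),(0,1)$, and the exit is extended to $(4,5)$. In every use, the entrance corridor is the stem of a tee or ends at a corner, and the exit corridor ends at a corner. So no block enters or leaves a Door.

**Lemma 5.** *The robot can pass through a Door with three pushes. If its first visit to the exit is from inside, then by that time the entrance is permanently cut off from the rest of the Door.*

**Proof.** To pass, take the loop, push $A$ north, push $C$ east, and go by way of $(0,0)$ to push $D$ north. By Lemma 4, any passage involves pushing $A$ north, which lodges it in the corner $(0,5)$. $\square$

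### 3.4 Gate Gadget

The Gate, shown in Fig. 2, keeps the robot from $t$ until a block is delivered from outside. The difficulty is that the robot can itself walk along the delivery route.

The Gate contains a Latch whose column 0 ends at the corner $(0,8)$. It has three stems, at $g_1=(0,1)$, $g_2=(0,4)$ and $g_3=(0,5)$. A second Lock, with key $C'$ and slider $D'$, is the image of the first under $(x,y)\mapsto(x+3,\,8-y)$. Its key wire continues the exit of the first Lock. Its slider entrance comes from $(0,8)$, and its exit leads to $t$.

```
 8         +-------------------+
           |                   |
 7         |                   D'
           |                   |
 6         |                   +---+
           |                   |   |
 5   g3 ---+       +-------C'--+   |
           |       |           |   |
 4   g2 ---+       +---+       +---+
           |       |   |       |
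 3         A---C---+   |       +------- t
           |       |   |
 2         |       +---+
           |       |
 1   g1 ---+       D
           |       |
 0         +-------+

           0   1   2   3   4   5   6   7
```
*Figure 2: The Gate.*

**Lemma 6.** *Suppose blocks can enter the Gate only at $g_2$. Then the robot can reach $t$ only if a block has entered. Conversely, if a block rests on $g_2$ and the stems at $g_1$ and $g_3$ are connected outside the Gate, then five pushes take the robot to $t$.*

**Proof.** Suppose the robot reaches $t$. By Lemma 3, it pushes $C'$ east and later pushes $D'$ south. Until $D'$ moves, the only way to get behind $C'$ is through the first Lock. So the robot's first visit to that Lock's exit is from inside.

By Lemma 4, the first block of the Gate to move is $A$, and it moves north. The robot is then on column 0, and it must later pass the corner $(0,8)$ to get behind $D'$. So $A$ did not slide as far as $(0,8)$. Only a block from outside can have stopped it.

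For the converse, enter at $g_1$ and push $A$, which stops just short of $g_2$. Push $C$, $D$ and $C'$ in turn. Walk back out through $g_1$, enter at $g_3$, and push $D'$. $\square$

## 4. Edge-Selection Component

The start is $s=(0,Y)$, for a sufficiently large $Y$. The *header* runs east from $s$ along row $Y$. Three kinds of column descend from it:

- the *west avenue*, at $x=0$;
- the *east avenue*, at $x=14$;
- a *vertex column* $L_u$ for each vertex $u$ of $G$, at $x=15,\dots,n+14$.

There is one selection component for each edge $ij$ of $H$. The components are stacked in disjoint ranges of rows strictly between $0$ and $Y$; see Fig. 3.

A component with top row $y_0$ begins with a Door from $(0,y_0)$ to $(6,y_0)$. From there a *hall* descends column 6. The hall has one branch for each edge $uv\in E_{ij}$, on the rows $y=y_0-6,\ y_0-12,\dots$. The branch on row $y$ consists of:

- a Door from $(6,y)$ to $(12,y)$;
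- a *room*, which is the corridor from $(12,y)$ down to $(12,y-2)$;
- a *wire* from $(12,y-1)$ east to $L_u$, and a wire from $(12,y-2)$ east to $L_v$.

Each wire holds one block, called a *token*, at $x=13$. A wire crosses the east avenue and any intervening vertex columns, and it ends as a stem on its own vertex column. Each hall, and the west avenue, ends in a corner at its last Door.

```
 s                              e   Lu  Lv  Lw
 +------------------------------+---+---+---+-----+-----+---+  header
 |                              |   |   |   |     |     |   |
 +--[Door]--+                   |   |   |   |     |     |   |
 :          +--[Door]--+        |   |   |   |     |     |   |
 :          |          +---o----+---+   |   |     |     |   |
            |          +---o----+---+---+   |     |     |   |
            +--[Door]--+        |   |   |   |     |     |   |
                       +---o----+---+   |   |     |     |   |
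                       +---o----+---+---+---+     |     |   |
                                :   :   :   :     :     :   :
                     collector  +---+---+---+-----+-----+#  |
                                    #   #   #     |     |   |
                                                 g1    g2  g3
                                                [    Gate    ]
```
*Figure 3: The construction, showing one selection component with branches for $uv$ and $uw$. Here `o` is a token, `#` is a pit, and `e` marks the east avenue.*

**Lemma 7.** *The robot enters at most one room of each selection component. Only the tokens of rooms it has entered can get east of $x=13$.*

**Proof.** Consider a room that has not been entered. Its tokens can be pushed only west. A token so pushed stops on the room's column, where it cannot be moved from the wire. So the robot first enters a room through that room's Door.

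It follows that the robot first reaches the hall through the component's first Door. By Lemma 5, that Door is by then sealed. When the robot first enters a room, that room's Door is sealed too, with the robot on the far side of the seal.

The only remaining ways back to the hall lead through the other rooms. None of those can be entered except from the hall. $\square$

We call an edge of $G$ *selected* if the robot enters its room.

## 5. Counting Component

Let $X=n+18$. The east avenue ends at the corner $(14,0)$. From there the *collector* runs along row 0 to $(X,0)$, and it continues east in a pit of $h-1$ cells. For $u\in V_i$, the column $L_u$ descends to the collector and continues south in a pit of $d_i-1$ cells.

Three more columns, at $x=X-3$, $X$ and $X+1$, run from the header down to row $-2$. The header ends at the corner $(X+1,Y)$. The Gate is placed by the rotation $(x,y)\mapsto(X+y-4,\,-2-x)$, so these three columns are its stems at $g_1$, $g_2$ and $g_3$.

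**Lemma 8.** *Blocks can enter the Gate only at $g_2$. If one does, then the selected edges form a copy of $H$.*

**Proof.** The blocks of the Doors and of the Gate stay within their gadgets, by Lemma 1. By Lemma 7, at most $2m$ tokens get east of $x=13$, which is where all the crossings lie. These are too few to fill an arm of $2m+3$ cells. So by Lemma 2, a token can rest on a crossing only if that crossing has a pit and the pit is permanently full. A token resting there can be pushed only at right angles to the pit.

By Lemma 1, a token can therefore change lines only as follows:

- from its wire to its own vertex column, or to its room;
- from $L_u$ to the collector, once the pit of $L_u$ is full;
- from the collector to column $X$, once the collector's pit is full;
- from a vertex column or column $X$ to the header;
- from column $X$ into the Gate.

A token on the header or on a room's column never leaves that line. This proves the first claim.

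Suppose a token enters the Gate. Counting the $h-1$ tokens in the collector's pit, at least $h$ tokens have reached the collector.

Now consider a class $V_i$. Its columns receive at most one token from each of the $d_i$ components belonging to the edges of $H$ at $i$, and none from elsewhere. A column of this class can pass a token to the collector only after $d_i-1$ others have filled its pit. So the class passes on at most one token. It does so only if all $d_i$ components have selected edges, and these edges share one endpoint $v_i\in V_i$.

Since $h$ tokens reached the collector, this happens in every class. The edge selected for $ij$ is then $v_iv_j$. $\square$

## 6. Complete Reduction

**Theorem 1.** *Given $G$ and $H$, one can construct in polynomial time a 2D PushPush puzzle, with width-1 corridors and all blocks movable, with the following properties.*

*(a) If $G$ contains a copy of $H$, the puzzle can be solved with at most $k=11m+6$ pushes.*

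*(b) Otherwise the puzzle has no solution.*

*Hence distinguishing $k$-push solvability from unsolvability is W[1]-hard with parameter $k$. Under ETH, it cannot be done in time $f(k)N^{o(k/\log k)}$ for any function $f$.*

**Proof.** The board measures $O(n)$ by $O(|E(G)|)$ coarse units, so $N$ is polynomial in $n$. Part (b) follows from Lemmas 6 and 8.

For (a), let $v_1,\dots,v_h$ be a copy. The robot treats the edges $ij$ of $H$ one at a time. It goes down the west avenue and through two Doors to the room of $v_iv_j$, using six pushes. It pushes both tokens east. It then leaves along the second wire and takes the east avenue up to the header.

For each of the two tokens in turn, the robot descends the token's column from the header and pushes it south. If this is the last of the $d_i$ tokens sent to $L_{v_i}$, the pit is full and the token stops on the collector. In that case the robot goes around by the header and the east avenue, and pushes the token east. The same applies to $L_{v_j}$. After each edge of $H$ is treated, the header, the avenues and the vertex columns north of the collector are clear again.

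The first $h-1$ tokens pushed along the collector fill its pit, and the last one stops at $(X,0)$. The robot descends column $X$ and pushes this token onto $g_2$. By Lemma 6, five more pushes reach $t$. The total is $10m+h+6\le k$.

Since $k=O(m)$, the last two claims follow from the facts quoted in Section 2. $\square$

Because the negative instances are unsolvable, the theorem also rules out approximation. Unless FPT = W[1], no algorithm running in time $f(k)N^{O(1)}$, with $f$ computable, can find *any* solution for every puzzle that has a $k$-push solution.

The theorem also holds for the storage goal considered in [OS99], with a single storage cell. Delete the Gate and put that cell at the foot of column $X$.

## 7. Minimal Sliding

In Theorem 1, a single push carries a block over many crossings. Without this, the problem is tractable in the plane.

**Theorem 2.** *For 2D Push-1, with any arrangement of fixed and movable blocks, solvability with at most $k$ pushes can be decided in time $f(k)N^{O(1)}$ for a computable function $f$.*

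We use two results on twin-width.

- A binary structure has bounded twin-width if, under some ordering of its elements, its adjacency matrix has no mixed minor of a given size [BKTW22]. A *mixed minor of size $r$* is, in particular, a division of the rows and of the columns into $r$ intervals such that none of the $r^2$ zones is constant.
- First-order model checking is FPT, in the length of the sentence, on every class of linearly ordered binary structures of bounded twin-width [BGO+24].

Ordering a planar structure along a Hamiltonian path is an idea from [BKTW22]. Describing connectivity after a few deletions by means of a spanning tree is standard in connectivity oracles, as in [DP10].

**Proof.** Let $\Gamma$ be the grid graph on all cells of the board, and let $F$ be the set of initially empty cells, including $s$. Choose a spanning tree $T$ of $\Gamma$ that contains a spanning tree of each component of $\Gamma[F]$.

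*The structure.* A *dart* is a pair $(v,d)$, where $v$ is a cell and $d$ is one of the four directions. Let $\rho$ turn a dart a quarter turn counterclockwise. Let $\omega(v,d)=(v+d,-d)$ whenever $v+d$ is on the board. Put $\sigma=\rho\circ\omega$ on the darts that lie along edges of $T$, and $\sigma=\rho$ on the others.

Then $\sigma$ walks once around $T$ and visits all $4N$ darts. Cut this cycle to get a linear order $<$. Our structure consists of the darts, the relations $<$, $\rho$ and $\omega$, and unary labels. The labels record each dart's direction, whether it lies along $T$, the initial content of its cell, and whether that cell is $s$ or $t$.

*Its twin-width is bounded.* Draw $(v,d)$ at the point $v+d/4$, and draw $\rho$, $\omega$ and $\sigma$ as straight segments. The $\rho$ segments form a small diamond around each cell center. The $\omega$ segments lie along grid edges. Within each unit square of the grid, the remaining $\sigma$ segments are sides of one inscribed square, which crosses no diamond. So the drawing is plane, and every interval of $<$ is connected in it.

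Suppose the matrix of the binary relations, in the order $<$, had a mixed minor of size 6. Then the first three row intervals precede the last three column intervals, or the first three column intervals precede the last three row intervals. On the nine corresponding zones the relation $<$ is constant, so each zone contains a $\rho$ or $\omega$ pair. Contracting the six intervals gives a $K_{3,3}$ minor of a planar graph, which is impossible.

*The sentence.* Represent each cell by its east dart. Adjacency of cells in a given direction is definable from $\rho$ and $\omega$.

For each $\ell\le k$, quantify existentially over cells $p_i,q_i,r_i$ for $1\le i\le\ell$, with each triple consecutive on a line. Push $i$ is made from $p_i$ and moves a block from $q_i$ to $r_i$. The content of any cell after $i$ pushes is definable from these variables. So we can require that $q_i$ holds a movable block, and that $r_i$ is empty, just before push $i$.

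It remains to say that the robot can walk from $s$ to $p_1$, from each $q_i$ to $p_{i+1}$, and from $q_\ell$ to $t$, through the cells that are empty at the time. (If $\ell=0$, the one walk is from $s$ to $t$.)

Let $Z$ be the set of all $q_i$ and $r_i$, so $|Z|\le2k$. Write $u\sim v$ if the path in $T$ from $u$ to $v$ lies in $F\setminus Z$. This relation is definable. Indeed, if $a<b$ are the two darts of a tree edge, the darts on one side of that edge form exactly the interval $(a,b]$, so we can tell which tree edges lie on the path. Each class of $\sim$ is connected and stays empty throughout.

A walk that starts at $s$ or in $Z$ can leave a component of $\Gamma[F]$ only by stepping into $Z$. Outside $Z$, it therefore meets only components that contain $s$, or that contain or touch a cell of $Z$. There are at most $4|Z|+1$ of these. Deleting $Z$ from their spanning trees leaves at most $7|Z|+1$ classes of $\sim$.

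So a walk exists if and only if its ends are linked by a sequence of $O(k)$ currently empty cells, with consecutive cells equal, adjacent or related by $\sim$. This is a first-order condition. The whole sentence depends only on $k$, and the two quoted results finish the proof. $\square$

Theorem 2 does not extend to 3D unless FPT = W[1].

**Theorem 3.** *For 3D Push-1 with fixed blocks permitted, solvability with at most $k$ pushes is W[1]-hard with parameter $k$. Under ETH, it cannot be decided in time $f(k)N^{o(k/\log k)}$.*

**Proof.** Coordinates now refer to single cells, and all walls are fixed. An *And* gadget has movable blocks on $(0,0,0)$, $(1,0,0)$ and $(2,0,0)$. Its *inputs* are the cells $(0,-1,0)$ and $(2,-1,0)$, and its *output* is the cell $(1,0,1)$. The cells $(0,1,0)$ and $(2,1,0)$ are empty dead ends.

Each outer block can move only once, when it is pushed from its input into its dead end. The middle block can move only after both outer blocks have moved. It is then pushed onto one of their former cells, where it stays forever. So the two inputs are never connected through the gadget. Opening the gadget takes three pushes and a visit to both inputs, and it joins the output permanently to one input.

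Build the following *regions*, each a connected system of empty corridors:

- a hub containing $s$;
- a region $R_v$ for each vertex $v$ of $G$;
- regions $S_1,\dots,S_m$, one for each edge of $H$;
- regions $W_2,\dots,W_m$, with $t\in W_m$. We also write $W_1=S_1$.

Connect them by And gadgets of three kinds:

- for each vertex $v$, one with both inputs in the hub and its output in $R_v$;
- for each edge $uv$ of $G$ lying over the $a$-th edge of $H$, one with inputs in $R_u$ and $R_v$ and its output in $S_a$;
- for $2\le a\le m$, one with inputs in $W_{a-1}$ and $S_a$ and its output in $W_a$.

Giving each region its own layer, and each input and output its own vertical shaft, keeps the regions apart within polynomial volume.

Every region but the hub is first entered through the output of a gadget. To reach $t$, the robot must therefore open all $m-1$ gadgets of the third kind. It must also open at least one gadget of the second kind for each edge of $H$, and at least one of the first kind for each class $V_i$.

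Set $k=3(2m-1+h)$. With $k$ pushes, the robot can afford exactly one gadget in each of these cases, so the vertices it opens form a copy of $H$. Conversely, given a copy, it can open just the corresponding gadgets, because the regions it has visited stay connected to the hub. Since $k=O(m)$, the claims follow as before. $\square$

Table 1 sets these results beside the classical ones. The 3D entries in its fourth column follow from the 2D entries.

| Sliding | Dim | Fixed? | Any number of pushes | At most $k$ pushes |
|---|---|---|---|---|
| max | 2D | movable | PSPACE-complete [DHH04] | **W[1]-hard** (Theorem 1) |
| max | 3D | movable | PSPACE-complete | **W[1]-hard** (Theorem 1) |
| min | 3D | fixed | PSPACE-complete | **W[1]-hard** (Theorem 3) |
| min | 2D | either | PSPACE-complete [DL25, MIT25] | **FPT** (Theorem 2) |

*Table 1: Pushing-blocks puzzles, counting pushes.*

Two questions remain open. First, can the factor $\log k$ be removed from Theorem 1? It is inherited from the lower bound of [Mar10]. Second, does Theorem 3 hold when all blocks are movable? Our And gadget has walls one cell thick, which such a robot could push.
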